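\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\title{A short proof of the convergence rate bound for\\ indirect multivariate response linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate bound of Molstad and Rothman for indirect estimators of a
multivariate regression coefficient matrix. We write the estimation error exactly as a sum of four terms and
take norms. The bound as originally stated omits a remainder, and it can fail when the signal is weak.
Under the original conditions, we prove the bound with this remainder included. We then identify the sequences of models
for which the original statement is true, and our proof covers all of them. The same argument
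improves the rate when the signal is strong.
\end{abstract}

\section{Introduction}\label{sec:intro}
A regression of several responses on many predictors can be complicated even when the regression of the predictors on the
responses is simple. Let $X\in\mathbb{R}^p$ be the predictor vector and let $Y\in\mathbb{R}^q$ be the response vector. When they are jointly Normal,
$$
E(Y|X=x)=\mu_{*Y}+\beta_*'(x-\mu_{*X}),\qquad E(X|Y=y)=\mu_{*X}+\eta_*'(y-\mu_{*Y}).
$$
\citet{mr15} estimated the forward coefficient matrix $\beta_*$ by fitting the second, inverse, regression.
Their main theoretical result, Proposition 2 of their paper, turns convergence rates for three plug-in estimators into a
convergence rate for the estimator of $\beta_*$.

We derive this result from a single identity, which follows directly from the definitions of $\beta_*$ and $\eta_*$.
Beyond that identity, we use only elementary properties of the spectral norm and of the positive semidefinite order.

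The statement needs one correction. Its conditions allow $\eta_*=0$, and its rate is then zero, although the
estimation error need not be. Under exactly the original conditions, we prove the original rate plus an explicit remainder.
We also give a condition on the models under which the remainder can be dropped, and we show that the original statement
is false whenever this condition fails. So we recover the original result in every case in which it is true.

\section{The error of indirect estimators of $\beta_*$}
\subsection{Class definition and an error identity}
The data are $n$ independent copies of $(X',Y')'\sim N_{p+q}(\mu_*,\Sigma_*)$, with positive definite covariance matrix
$$
\Sigma_*=\left(\begin{array}{cc}\Sigma_{*XX}&\Sigma_{*XY}\\ \Sigma_{*XY}'&\Sigma_{*YY}\end{array}\right).
$$
The two coefficient matrices and the error covariance matrix of the inverse regression are
\begin{equation}\label{defs}
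\beta_*=\Sigma_{*XX}^{-1}\Sigma_{*XY},\qquad
\eta_*=\Sigma_{*YY}^{-1}\Sigma_{*XY}',\qquad
\Delta_*=\Sigma_{*XX}-\Sigma_{*XY}\eta_*.
\end{equation}
Given an estimator $\hat\eta$ and positive definite estimators $\hat\Delta^{-1}$ and $\hat\Sigma_{YY}^{-1}$,
the indirect estimator of \citet{mr15} is
\begin{equation}\label{estimator}
\hat\beta=\hat\Delta^{-1}\hat\eta'\hat M^{-1},\qquad\text{where}\quad
\hat M=\hat\Sigma_{YY}^{-1}+\hat\eta\hat\Delta^{-1}\hat\eta'.
\end{equation}
Our first proposition expresses its error through the three plug-in errors
$$
A=\hat\eta-\eta_*,\qquad B=\hat\Delta^{-1}-\Delta_*^{-1},\qquad C=\hat\Sigma_{YY}^{-1}-\Sigma_{*YY}^{-1}.
$$

\begin{prop}\label{prop.identity}
Whenever $\Sigma_*$, $\hat\Delta^{-1}$, and $\hat\Sigma_{YY}^{-1}$ are positive definite,
\begin{equation}\label{identity}
\hat\beta-\beta_*=
\left\{\Sigma_{*XX}^{-1}A'+(I-\beta_*\eta_*)B\hat\eta'-\beta_*C\right\}\hat M^{-1}-\beta_*A\hat\beta .
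\end{equation}
\end{prop}
The proof is in Appendix \ref{proofs}. Setting $A$, $B$, and $C$ to zero in \eqref{identity} shows that
\begin{equation}\label{population}
\beta_*=\Delta_*^{-1}\eta_*'\left(\Sigma_{*YY}^{-1}+\eta_*\Delta_*^{-1}\eta_*'\right)^{-1}.
\end{equation}
This is Proposition 1 of \citet{mr15}, which therefore needs no separate argument.

\subsection{Related work}
\citet{cfr13} introduced indirect estimators for $q=1$. For general $q$, with $\Delta_*$ and $\Sigma_{*YY}$ known,
\citet[Lemma 1]{dp18} differentiated $\hat\beta$ with respect to $\hat\eta$ in order to apply the delta method.
Their differential is the linear part of \eqref{identity} when $B$ and $C$ are zero.

In filtering, $\beta_*'$ is called the Kalman gain, and \eqref{population} is its classical information form.
\citet[Lemma 4.1]{km15} bounded the change in the gain when only $\Sigma_{*YY}$ is perturbed. Their Corollary 4.2
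contains the bound on $\beta_*$ that we rederive in \eqref{basic}.

The idea of an exact decomposition with the perturbed solution on both sides comes from least squares perturbation theory.
Our identity is a weighted and regularized analog of the decomposition of a difference of pseudo-inverses by
\citet[Theorem 2.1]{wedin73}. Moving a small multiple of the error to the left side of an inequality,
as we do below, is also a standard device there.

The closest work is the proof of \citet{mr15}, which is the only earlier proof of their bound that we know.
They obtained \eqref{population} from the partitioned inverse formula and the Woodbury identity.
They then expanded the error of $\hat\beta$ with a seven-term product inequality used by \citet{bl08},
applied that inequality again to get a rate for $\hat M$, transferred this rate to $\hat M^{-1}$, and kept one of the seven terms.
Our proof uses none of these steps. In particular, we never compare $\hat M$ or $\hat M^{-1}$ with its population
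counterpart. Each term of \eqref{identity} already contains a plug-in error, so a lower bound on $\hat M$ is enough.
Our comments refer to their July 2015 preprint; we have not examined the journal version \citep{mr16}.

\section{Asymptotic Analysis}
The dimensions $p$ and $q$ and the parameters may vary with $n$. Let $\|\cdot\|$ denote the spectral norm,
$\varphi_{\min}(\cdot)$ the smallest eigenvalue, and $\preceq$ the positive semidefinite order. Suppressing the dependence on $n$, we write
$$
h=\|\eta_*\|,\qquad w=\|\Delta_*^{-1}\|,\qquad s=\|\Sigma_{*YY}\|.
$$
The conditions of \citet{mr15} are as follows.
\begin{enumerate}
\item[(i)] $\Sigma_*$ is positive definite.
\item[(ii)] $\hat\Sigma_{YY}^{-1}$ is positive definite.
\item[(iii)] $\hat\Delta^{-1}$ is positive definite.
\item[(iv)] $\varphi_{\min}(\Sigma_{*YY}^{-1})\geq K$ for a constant $K>0$; equivalently, $s\leq 1/K$.
\item[(v)] $\|A\|=O_P(a_n)$, $\|B\|=O_P(b_n)$, and $\|C\|=O_P(c_n)$, for nonnegative sequences that satisfy
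$a_nhw+b_nh^2+c_n\rightarrow0$.
\end{enumerate}
Their rate $r_n$ and our remainder $d_n$ are
$$
r_n=a_nh^2w^2+b_nh^3w+c_nhw,\qquad d_n=s\,(a_nw+b_nh+a_nb_n).
$$

\begin{prop}\label{prop.rate}
Under (i)--(v),
$$
\|\hat\beta-\beta_*\|=O_P(r_n+d_n).
$$
Suppose also that (vi) there is a constant $L$ with $s\leq Lh^4w^2$ for all large $n$. Then $d_n=O(r_n)$, so
\begin{equation}\label{original}
\|\hat\beta-\beta_*\|=O_P\left(a_n\|\eta_*\|^2\|\Delta_*^{-1}\|^2+b_n\|\eta_*\|^3\|\Delta_*^{-1}\|
+c_n\|\eta_*\|\cdot\|\Delta_*^{-1}\|\right).
\end{equation}
\end{prop}

\citet{mr15} stated \eqref{original} under (i)--(v) alone. The next proposition, which plays no part in the proof of the bound,
shows that (vi) is exactly what their statement requires of the models.

\begin{prop}\label{prop.converse}
For any sequence of models that satisfies (i) and (iv) but not (vi), there are plug-in estimators that satisfy
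(ii), (iii), and (v) and for which \eqref{original} is false.
\end{prop}

Both proofs are in Appendix \ref{proofs}. Condition (vi) excludes only models with a vanishing signal. To see this, let $\rho$ be the
largest canonical correlation between $X$ and $Y$. Since $\Sigma_{*XX}\succeq\Delta_*$,
$$
\rho^2=\|\Sigma_{*YY}^{1/2}\eta_*\Sigma_{*XX}^{-1}\eta_*'\Sigma_{*YY}^{1/2}\|\leq sh^2w .
$$
Then (iv) gives $h^4w^2/s\geq K^3\rho^4$, so (vi) holds if $\rho$ is bounded away from zero.
In particular, it holds for every fixed model with $\eta_*\neq0$.

\section{Examples}
\subsection{Weak signal}
Ordinary least squares can already violate \eqref{original}. Let $p=q=1$, $\Sigma_{*YY}=\Delta_*=1$, and $\eta_*\rightarrow0$.
The usual sample estimators satisfy (ii), (iii), and (v) with $a_n=b_n=c_n=n^{-1/2}$. Applying \eqref{population} to the sample covariance matrix
shows that $\hat\beta$ is the least squares slope, so $n^{1/2}(\hat\beta-\beta_*)$ converges in distribution to $N(0,1)$.
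However, $r_n=0$ if $\eta_*=0$, and $r_n\sim n^{-3/4}$ if $\eta_*=n^{-1/4}$. In both cases the remainder $d_n\sim n^{-1/2}$ gives the correct order.
The step of the original proof that fails here is the claim that one of the seven terms dominates the rest.

\subsection{Strong signal}
From $\beta_*'\Delta_*\beta_*\preceq\beta_*'\Sigma_{*XX}\beta_*\preceq\Sigma_{*YY}$ we have $\|\beta_*\|^2\leq sw$.
Substituting this into inequality \eqref{finite} of the Appendix shows that, under (i)--(v),
$$
\|\hat\beta-\beta_*\|=O_P\left\{d_n+(b_nh^2+c_n)w^{1/2}\right\}.
$$
If $h\rightarrow\infty$ while $w$ is bounded away from zero and infinity, this rate is $O(a_n+b_nh^2+c_n)$.
It is smaller than $r_n$ by a factor of order at least $h$.

\subsection{Bounded inverse regression parameters}
When $h$ and $w$ are bounded, \citet{mr15} deduced from \eqref{original} that $\|\hat\beta-\beta_*\|=O_P(a_n+b_n+c_n)$.
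This conclusion is correct even without (vi). Along the indices with $b_n\leq1$, it follows from Proposition \ref{prop.rate}.
Along the other indices, $\|\beta_*\|$ is bounded, and $\hat\beta'\hat\Delta\hat\beta\preceq\hat M^{-1}\preceq\hat\Sigma_{YY}$
gives $\|\hat\beta\|^2\leq\|\hat\Delta^{-1}\|\cdot\|\hat\Sigma_{YY}\|=O_P(b_n)$, so the error is $O_P(b_n)$.

\appendix
\section{Appendix}
\subsection{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{prop.identity}]
The definitions \eqref{defs} give
$$
(I-\beta_*\eta_*)\Delta_*^{-1}=\Sigma_{*XX}^{-1},\qquad \beta_*\Sigma_{*YY}^{-1}=\Sigma_{*XX}^{-1}\eta_*' .
$$
Since $\hat\beta\hat M=\hat\Delta^{-1}\hat\eta'$ and $\hat\eta-A=\eta_*$,
\begin{align*}
(\hat\beta-\beta_*+\beta_*A\hat\beta)\hat M
&=(I-\beta_*\eta_*)\hat\Delta^{-1}\hat\eta'-\beta_*\hat\Sigma_{YY}^{-1}\\
&=\Sigma_{*XX}^{-1}\hat\eta'+(I-\beta_*\eta_*)B\hat\eta'-\Sigma_{*XX}^{-1}\eta_*'-\beta_*C .
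\end{align*}
Multiplying on the right by $\hat M^{-1}$ gives \eqref{identity}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.rate}]
From $\Sigma_{*XX}\succeq\Delta_*$, and from \eqref{population} and (iv),
\begin{equation}\label{basic}
\|\Sigma_{*XX}^{-1}\|\leq w,\qquad \|\beta_*\|\leq hw/K .
\end{equation}
So by (v), with probability tending to one, $\|\beta_*\|\cdot\|A\|\leq1/2$ and $\|C\|\leq K/2$.
On this event $\hat M\succeq\Sigma_{*YY}^{-1}+C\succeq(2s)^{-1}I$, so $\|\hat M^{-1}\|\leq2s$. On the same event,
\begin{align*}
\|I-\beta_*\eta_*\|\cdot\|\hat\eta\|&\leq(1+h\|\beta_*\|)(h+\|A\|)\leq h^2\|\beta_*\|+2h+\|A\|,\\
\|\beta_*A\hat\beta\|&\leq\|\beta_*\|^2\|A\|+\tfrac12\|\hat\beta-\beta_*\|.
\end{align*}
Taking norms in \eqref{identity} and subtracting $\frac12\|\hat\beta-\beta_*\|$ from both sides,
\begin{align}
\tfrac12\|\hat\beta-\beta_*\|\leq{}&\|\beta_*\|^2\|A\|+2s\|\beta_*\|\left(h^2\|B\|+\|C\|\right)\notag\\
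&+2s\left(w\|A\|+2h\|B\|+\|A\|\cdot\|B\|\right).\label{finite}
\end{align}
By \eqref{basic}, (iv), and (v), the first line on the right is $O_P(r_n)$ and the second is $O_P(d_n)$. This proves the first claim.

Under (vi), multiplying $s\leq Lh^4w^2$ by $s\leq1/K$ gives $s\leq(L/K)^{1/2}h^2w$. Hence
$$
d_n\leq(L/K)^{1/2}\left(a_nh^2w^2+b_nh^3w\right)+L(a_nhw)(b_nh^3w),
$$
which is $O(r_n)$ because $a_nhw\rightarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.converse}]
Put $t=h^2w$. Since (vi) fails, $t^2/s\rightarrow0$ along a subsequence. Passing to a further subsequence, we may assume that
either $h=0$ throughout or $h>0$ throughout. We construct nonrandom plug-in estimators and take
$a_n=\|A\|$, $b_n=\|B\|$, and $c_n=\|C\|$. Any estimator that we do not specify, on or off the subsequence, equals its target.

If $h=0$, take any $\hat\eta\neq0$. Then (ii), (iii), and (v) hold and $r_n=0$, but $\hat\beta\neq0=\beta_*$.

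If $h>0$, put $m=(st)^{-1/3}$. Then $mt=(t^2/s)^{1/3}\rightarrow0$. By (iv), $t\rightarrow0$ and $m\rightarrow\infty$.
Choose unit vectors $u$ and $v$ with $\Delta_*^{-1}u=wu$ and $\Sigma_{*YY}v=sv$, and let
$$
\hat\eta=\eta_*+mh\,vu',\qquad \hat\Delta^{-1}=(1+m)\Delta_*^{-1}.
$$
Here $a_n=mh$, $b_n=mw$, and $c_n=0$, so $a_nhw+b_nh^2+c_n=2mt\rightarrow0$. Thus (ii), (iii), and (v) hold, and $r_n/(hw)\rightarrow0$.
Using \eqref{estimator} and $1/s=m^3t$,
\begin{align*}
u'\hat\beta\hat Mv&=(1+m)w\,(u'\eta_*'v+mh)\geq(m^2-1)hw,\\
\|\hat Mv\|&\leq1/s+(1+m)^3t\leq2(1+m)^3t .
\end{align*}
Since $\|\hat\beta\|\geq u'\hat\beta\hat Mv/\|\hat Mv\|$, these bounds and \eqref{basic} give
$$
\frac{\|\hat\beta-\beta_*\|}{hw}\geq\frac{m^2-1}{2(1+m)^3t}-\frac1K=\frac{1+o(1)}{2mt}-\frac1K\rightarrow\infty .
$$
Therefore $\|\hat\beta-\beta_*\|/r_n\rightarrow\infty$ along the subsequence.
\end{proof}

\end{document}
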